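# Exchanging solution and noise: the best possible accuracy in statistical inverse problems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 65J20, 62G20.

*Key words and phrases.* Degree of ill-posedness, general source condition, minimax lower bound.

**Abstract.** We give a short proof of Mathé's theorem on the minimax error for linear inverse problems in Gaussian white noise. For the lower bound, the solution is drawn as an independent copy of one summand of the noise, so that no estimator can tell the two apart. The triangle inequality and a fourth moment then finish the proof. For continuous index functions, neither of the original growth conditions is needed.

## 1. Introduction

Let $A\colon X\to Y$ be a compact injective operator between real infinite-dimensional Hilbert spaces. We want to recover $x$ from

$$y_\delta=Ax+\delta\xi, \tag{1.1}$$

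where $\delta>0$ and $\xi$ is Gaussian white noise on $Y$. The error of a measurable estimator $\hat x$ on a set $F\subset X$, and the best possible accuracy on $F$, are

$$e(F,\hat x,\delta):=\sup_{x\in F}\bigl(\mathbf E\|x-\hat x(y_\delta)\|^2\bigr)^{1/2},\qquad e(F,\delta):=\inf_{\hat x}e(F,\hat x,\delta).$$

The sets of interest are the source sets

$$A_\varphi(R):=\{\varphi(A^*A)v:\ \|v\|\le R\}.$$

Mathé [7] attaches to $A$ a function $\alpha$, its *degree of ill-posedness*, and puts $\Theta=\varphi/\alpha$. His main result [7, Theorem 3] states that, for some constant $c_1>0$,

$$c_1R\,\varphi\bigl(\Theta^{-1}(r\delta/2R)\bigr)\le e(A_\varphi(R),\delta)\le\sqrt2\,R\,\varphi\bigl(\Theta^{-1}(\delta/R)\bigr). \tag{1.2}$$

The hypothesis is that, for some $0<r<1$ and with $q:=\sqrt{2(1+r^2)}$,

$$\varphi(\Theta^{-1}(qs))\le\sqrt2\,\varphi(\Theta^{-1}(s)),\qquad 0<s<\Theta(\|A\|^2). \tag{1.3}$$

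Under a further $\Delta_2$-condition he concludes that the upper bound in (1.2) gives the exact order.

**Previous approaches.** The upper bound is a bias–variance computation. The lower bound has been approached in three ways.

- The proof in [7] invokes Pinsker's theorem [9], and uses (1.3) to estimate the solution of Pinsker's equation.
- Ding and Mathé [3] show, without growth conditions, that spectral cut-off is optimal up to the factor $2.2$. Following Donoho, Liu and MacGibbon [4], they start from a numerical bound for a bounded normal mean. They extend it to hyperrectangles, and then analyze the hardest hyperrectangle by concave maximization.
- The most elementary route known to us is Assouad's. One inscribes a box, splits the risk over its edges, and bounds each resulting two-point problem by comparing Gaussian likelihoods. Johannes and Schwarz [6, Theorem 2.3] do this under a balance condition. Hammami [5, Theorem 8.1] does it for Euclidean balls with arbitrary noise covariance, and his result implies Proposition 2 below up to the constant.

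The proof given here needs no reduction to one-dimensional problems, no testing bound, no density or divergence, and no extremal problem. It rests on the symmetry of $Aw+Aw'+\zeta$ in $w$ and $w'$. Our contribution is this proof. The rate is known, and our constant is weaker than that of [3].

The symmetry is borrowed from information theory, where a jammer defeats a decoder by sending an independent codeword [1, 2]. A related symmetrization is used for contaminated samples in [8, Lemma 2.1]. Gaussian priors restricted to the parameter set go back to [9], and prior variances proportional to those of the noise also occur in [5, 6]. We have not seen the exchange argument applied to (1.2).

Section 2 fixes the notation, and Section 3 contains the proof. Section 4 gives two examples concerning the hypotheses.

## 2. The degree of ill-posedness and the inverted noise

Let $a=s_1\ge s_2\ge\dots>0$ be the eigenvalues of $A^*A$, with orthonormal eigenbasis $(u_j)$, and put $v_j:=Au_j/\sqrt{s_j}$. The variables $\xi_j:=\langle\xi,v_j\rangle$ are independent and standard normal.

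An *index function* is a non-decreasing function $\psi\colon(0,a]\to[0,\infty)$ with $\psi(0+)=0$. The smoothness $\varphi$ is a positive index function. Positivity is implicit in [7], where the norm defining $A_\varphi(R)$ involves division by $\varphi(s_j)$.

The degree of ill-posedness is

$$\alpha(t):=\Bigl(\sum_{s_j\ge t}\frac1{s_j}\Bigr)^{1/2},\qquad 0<t\le a. \tag{2.1}$$

**Remark 1.** In [7], $1/\alpha$ is defined as the pointwise supremum of the index functions $\psi$ with $\sum_j\psi^2(s_j)/s_j\le1$, and (2.1) is Theorem 1. The argument there amounts to this: monotonicity gives $\psi(t)\alpha(t)\le1$, with equality for $\psi=\mathbf 1_{[t,a]}/\alpha(t)$.

The function $\Theta=\varphi/\alpha$ is positive and non-decreasing, with $\Theta(0+)=0$. For $s>0$ we put

$$\Theta^{-1}(s):=\inf\{t\in(0,a]:\ \Theta(t)\ge s\}\in(0,a],$$

with the value $a$ if the set is empty.

Let $P_t$ be the orthogonal projection onto the finite-dimensional space $\operatorname{span}\{v_j: s_j\ge t\}$. Both bounds will come from the inverted noise

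$$N_t:=A^{-1}P_t\xi=\sum_{s_j\ge t}\frac{\xi_j}{\sqrt{s_j}}\,u_j .$$

Since $\mathbf E\xi_j^2=1$ and $\mathbf E\xi_j^2\xi_k^2\le3$, we have

$$\mathbf E\|N_t\|^2=\alpha^2(t),\qquad \mathbf E\|N_t\|^4\le3\alpha^4(t). \tag{2.2}$$

## 3. Best possible accuracy

### 3.1. Upper bound: Spectral cut-off

This part is standard and follows [7].

**Proposition 1.** *If $\Theta(t)\ge\delta/R$, then $e(A_\varphi(R),\delta)\le\sqrt2\,R\varphi(t)$.*

*Proof.* Take $\hat x:=A^{-1}P_ty_\delta$. For $x\in A_\varphi(R)$,

$$\mathbf E\|x-\hat x\|^2=\sum_{s_j<t}\langle x,u_j\rangle^2+\delta^2\,\mathbf E\|N_t\|^2\le R^2\varphi^2(t)+\delta^2\alpha^2(t)\le2R^2\varphi^2(t).\qquad\square$$

### 3.2. Lower bound: Exchanging solution and noise

**Proposition 2.** *If $\Theta(t)\le\delta/R$, then $e(A_\varphi(R),\delta)\ge R\varphi(t)/\sqrt{24}$.*

We first isolate the exchange argument.

**Lemma 1.** *Let $F=-F$ be a non-empty bounded Borel subset of $X$. Suppose that $\delta\xi$ has the law of $Aw+\zeta$, where $w$ is a symmetric random element of $X$ and the noise $\zeta$ is independent of $w$. Then*

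$$e^2(F,\delta)\ge\tfrac12\,\mathbf E\bigl[\mathbf 1_F(w)\|w\|^2\bigr].$$

*Proof.* Let $w'$ be a copy of $w$, independent of $(w,\zeta)$, and put

$$y:=Aw+Aw'+\zeta,\qquad I:=\mathbf 1_F(w),\qquad I':=\mathbf 1_F(w'),\qquad p:=\mathbf EI .$$

We may assume $p>0$. Given $w$, the data $y$ follow the model (1.1) with solution $w$. Given $w'$, they follow it with solution $w'$. Hence, for every estimator $\hat x$,

$$\begin{aligned}
4p\,e^2(F,\hat x,\delta)&\ge2\,\mathbf E\bigl[I\|w-\hat x(y)\|^2\bigr]+2\,\mathbf E\bigl[I'\|w'-\hat x(y)\|^2\bigr]\\
&\ge\mathbf E\bigl[II'\|w-w'\|^2\bigr]\\
&=2p\,\mathbf E\bigl[I\|w\|^2\bigr].
\end{aligned}$$

The second step uses $\|b-c\|^2\le2\|b\|^2+2\|c\|^2$. The last uses independence and $\mathbf E[Iw]=0$, which holds by symmetry. $\square$

*Proof of Proposition 2.* Put $m:=R\varphi(t)$, $\eta:=R\Theta(t)/\sqrt6$ and $w:=\eta N_t$. Then $Aw$ is centered Gaussian with covariance $\eta^2P_t$. Since $\eta\le\delta$, we can add an independent centered Gaussian noise $\zeta$ with covariance $\delta^2\,\mathrm{Id}-\eta^2P_t$, and the sum has the law of $\delta\xi$. So Lemma 1 applies to $F:=A_\varphi(R)$.

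Only those $u_j$ with $\varphi(s_j)\ge\varphi(t)$ occur in $w$, so $\|w\|\le m$ implies $w\in F$. Thus $\mathbf 1_F(w)\ge1-\|w\|^2/m^2$. As $\eta^2\alpha^2(t)=m^2/6$, Lemma 1 and (2.2) give

$$2e^2(F,\delta)\ge\mathbf E\|w\|^2-\frac{\mathbf E\|w\|^4}{m^2}\ge\frac{m^2}6-\frac{3m^2}{36}=\frac{m^2}{12}.\qquad\square$$

The two propositions meet where $\Theta$ crosses the level $\delta/R$. We write $\varphi(\tau\pm)$ for the one-sided limits, with $\varphi(a+):=\varphi(a)$.

**Theorem 1.** *Let $0<\delta\le R\Theta(a)$ and $\tau:=\Theta^{-1}(\delta/R)$. Then*

$$\frac1{\sqrt{24}}\,R\varphi(\tau-)\le e(A_\varphi(R),\delta)\le\sqrt2\,R\varphi(\tau+).$$

*In particular, if $\varphi$ is continuous, then*

$$\tfrac15\,R\varphi\bigl(\Theta^{-1}(\delta/R)\bigr)\le e(A_\varphi(R),\delta)\le\sqrt2\,R\varphi\bigl(\Theta^{-1}(\delta/R)\bigr). \tag{3.1}$$

*Proof.* Proposition 2 applies to every $t<\tau$. Proposition 1 applies to every $t>\tau$, and to $t=a$. Let $t\to\tau$. $\square$

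Since $\varphi\circ\Theta^{-1}$ is non-decreasing and $r/2<1$, the estimate (3.1) contains (1.2). It also gives the exact order, and it needs neither (1.3) nor a $\Delta_2$-condition.

### 3.3. Index functions with jumps

Index functions are usually taken to be continuous, as in [3], but the definition in [7] allows jumps. In that case (1.3) serves only to bound their size.

**Corollary 1.** *Assume (1.3), and let $\delta$ and $\tau$ be as in Theorem 1. Then*

$$\tfrac17\,R\varphi(\tau)\le e(A_\varphi(R),\delta)\le2R\varphi(\tau).$$

*The factor $2$ can be replaced by $\sqrt2$ if $\varphi$ is right-continuous at $\tau$, or if the infimum defining $\tau$ is attained.*

*Proof.* Choose $s$ with $s<\Theta(\tau-)<qs$. Then $\Theta^{-1}(s)<\tau\le\Theta^{-1}(qs)$, so (1.3) gives $\varphi(\tau)\le\sqrt2\,\varphi(\tau-)$.

If $\tau<a$, choose also $s$ with $s<\Theta(\tau+)<qs$. Then $\Theta^{-1}(s)\le\tau<\Theta^{-1}(qs)$, so $\varphi(\tau+)\le\sqrt2\,\varphi(\tau)$.

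Now apply Theorem 1, noting that $\sqrt{48}<7$. If the infimum is attained, Proposition 1 applies directly with $t=\tau$. $\square$

Thus the lower bound in (1.2) and the exact order hold in the full generality of [7]. In the one case excluded by the last sentence of the corollary, the constant $\sqrt2$ in (1.2) can fail, as Example 2 shows.

## 4. Examples

Neither example is used in the proofs above.

**Example 1** (Condition (1.3) fails). Let $s_j=j^{-2b}$ with $b>0$, and let $\varphi(t)=\exp(-t^{-1/(2b)})$. With $z=t^{-1/(2b)}$ we have $\Theta(t)\asymp e^{-z}z^{-b-1/2}$. Hence (3.1) yields

$$e(A_\varphi(R),\delta)\asymp R\varphi(\Theta^{-1}(\delta/R))\asymp\delta\log^{b+1/2}(R/\delta),\qquad\delta\to0,$$

in agreement with [3, Table 1]. This case is outside the scope of [7], because iterating (1.3) would give $\varphi(\Theta^{-1}(s))\ge cs^\beta$ for small $s$, with some $c>0$ and $\beta<1$.

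**Example 2** (The constant $\sqrt2$ at a jump). We use two classical facts; see [4, §§2–3], and [3, §2] for unequal variances.

- With independent Gaussian coordinates, the minimax quadratic risk over a box is the sum of the one-dimensional minimax risks.
- For a mean in $[-h,h]$ and variance $\sigma^2$, the one-dimensional risk is $(1+o(1))\min\{h^2,\sigma^2\}$ as $h/\sigma\to0$ or $h/\sigma\to\infty$.

Let $R=1$ and $n\ge1$. Let $A^*A$ have the eigenvalue $\lambda_0=1$ with multiplicity $4^n$, and the simple eigenvalues $\lambda_k=2^{-k}$ for $1\le k\le n$ and $\lambda_k=8^{-k}$ for $k>n$. Put $\varphi^2:=2^{-k}$ on $(\lambda_{k+1},\lambda_k]$. On this interval $\Theta$ has a constant value $\Theta_k$.

The ratios $\alpha^2(\lambda_{k+1})/\alpha^2(\lambda_k)$ exceed $1$ and tend to $8$. So for a suitable $r\in(0,1)$ we have $\Theta_k\ge q\Theta_{k+1}$ for all $k$. Moreover, $\varphi^2\circ\Theta^{-1}$ equals $2^{-k-1}$ on $(\Theta_{k+1},\Theta_k]$, and equals $1$ above $\Theta_0$. Therefore (1.3) holds.

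Take $\delta:=\Theta_n$, so that $\delta^2\sim8^{-n}$ as $n\to\infty$. The upper bound in (1.2) would read $e^2(A_\varphi(1),\delta)\le2^{-n}$. However, $A_\varphi(1)$ contains the box with

- $h^2=4^{-n}/2$ in each of the first $4^n$ coordinates, where $\sigma^2=\delta^2$;
- $h^2=2^{-n-2}$ in the coordinate of $\lambda_{n+1}$, where $\sigma^2=8^{n+1}\delta^2\to8$;
- $h=0$ in all other coordinates.

It follows that

$$e^2(A_\varphi(1),\delta)\ge(1-o(1))\bigl(4^n\delta^2+2^{-n-2}\bigr)=\bigl(\tfrac54-o(1)\bigr)2^{-n},$$

which exceeds $2^{-n}$ for large $n$.

## 5. Conclusion

One random element, the inverted noise $N_t$, accounts for both bounds in Mathé's theorem. Multiplied by $\delta$, it is the stochastic error of spectral cut-off. Multiplied by a smaller factor and used as the solution, it is interchangeable with a summand of the noise. Its root mean square norm is $\alpha(t)$, which explains why the degree of ill-posedness determines the best possible accuracy.
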